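# How many matrix-vector products does the Fréchet derivative of a matrix function need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general direction $E$, established methods for the Fréchet derivative action $L_f(A,E)\mathbf b$ use twice as many products with $A$ as a polynomial approximation of $f(A)\mathbf b$ of comparable accuracy. We ask whether this factor 2 is necessary. We consider real data with $\|E\|_2\le1$ and with the numerical range of $A$ in a fixed compact convex set on which $f$ is analytic. Products are counted in the worst case, in exact arithmetic, as the tolerance tends to zero. For the inverse, the optimal factor is indeed 2. For the exponential, the logarithm and the powers $x^\alpha$ with $0<|\alpha|<1$, $\alpha\ne1/2$, it is exactly $3/2$. For the square root it lies between $1.46$ and $3/2$. The factor $3/2$ is attained by a single Faber recurrence whose iterates are fed back through $E$. The lower bounds hold, in unrestricted dimension, for all adaptive randomized algorithms that access $A$ through products $\mathbf v\mapsto A\mathbf v$, even if $E$ is known explicitly.

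## 1 Introduction

Let $f$ be analytic near the numerical range $W(A)$ of $A\in\mathbb R^{n\times n}$. Sensitivity analysis and optimization with matrix functions [7] lead to the vector
$$L_f(A,E)\mathbf b=\frac{d}{dt}f(A+tE)\mathbf b\Big|_{t=0}.$$
For large $n$, the standard measure of its cost is the number of matrix-vector products. Three approaches are available for a general direction $E$.

**Block triangular embedding.** A Krylov method is applied to $\begin{bmatrix}A&E\\0&A\end{bmatrix}$. Every step takes two products with $A$ and one with $E$.

**Finite differences and complex step.** One approximates both $f(A+tE)\mathbf b$ and $f(A)\mathbf b$ [5], or takes $t$ imaginary [1]. Every step again takes two real products with $A$.

**Modified Arnoldi.** Kressner and Oehme [9] orthogonalize the two halves of the block Krylov basis separately. They bound the error after $d$ steps by the error of approximating $f'$ on $W(A)$ with degree $d-2$. This recovers the convergence rate of $f(A)\mathbf b$ per step, but a step still takes two products with $A$.

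The factor 2 looks unavoidable, because $L_f(A,E)$ is a superposition of terms $(x-A)^{-1}E(x-A)^{-1}$ in which one resolvent acts on the output of the other. In this work we show that it can be avoided for the most common functions, and by how much.

Fix a compact convex set $\Omega\subset\mathbb C$ that is symmetric about the real axis and is not a single point. Let
$$\zeta(z)=c/z+c_0+c_1z+\cdots,\qquad c<0,$$
map the unit disc $\mathbb D$ conformally onto the exterior of $\Omega$. Unless $f=\exp$, we assume $\Omega\cap(-\infty,0]=\emptyset$ and define $\rho\in(0,1)$ by $\zeta(\rho)=0$. For $\Omega=[1,\kappa]$ this gives $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Real data are called *admissible* if
$$W(A)\subset\Omega,\qquad\|E\|_2\le1,\qquad\|\mathbf b\|_2=1.$$

An algorithm receives $E$ and $\mathbf b$ explicitly and may form $m$ products $A\mathbf v$, with real vectors $\mathbf v$ chosen adaptively and possibly at random. Products with $A^T$ are not provided, which is immaterial when $\Omega$ is a real interval. Let $\mathcal E_m(f)$ be the infimum of all $\varepsilon$ such that some algorithm approximates $L_f(A,E)\mathbf b$ to error $\varepsilon$, with probability at least $1/2$, for all admissible data of every dimension.

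We write $u\lesssim v$ for $u\le Cm^Cv$, **except when $f=\exp$, where it means $u\le C^mv$**. Constants $C$ depend only on $f$ and $\Omega$, and $\asymp$ means that both inequalities hold. The table gives our results next to the classical rates of polynomial approximation.

| $f$ | degree $m$, as for $f(A)\mathbf b$ | degree $m/2$, as in the methods above | $\mathcal E_m(f)$ | optimal factor |
|---|---|---|---|---|
| $1/x$ | $\rho^m$ | $\rho^{m/2}$ | $\asymp\rho^{m/2}$ | $2$ |
| $e^x$ | $m^{-m}$ | $m^{-m/2}$ | $\asymp m^{-2m/3}$ | $3/2$ |
| $\log x$ and $x^\alpha$, $\alpha\in(-1,1)\setminus\{0,\frac12\}$ | $\rho^m$ | $\rho^{m/2}$ | $\asymp\rho^{2m/3}$ | $3/2$ |
| $\sqrt x$ | $\rho^m$ | $\rho^{m/2}$ | $\gtrsim\rho^{m/1.46}$ and $\lesssim\rho^{2m/3}$ | in $[1.46,1.5]$ |

Where the method of [9] spends $2d$ products with $A$ and $d$ with $E$, the new one asymptotically needs $3d/2$ and $d$. The results concern fixed $\Omega$, large $m$ and exact arithmetic. We have not optimized the prefactors or studied rounding errors, and the exact factor for the square root remains open.

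**Example 1.1.** A saving already appears at low order. Let $\|A\|_2\le t\le1$, $\|E\|_2\le1$ and $\|\mathbf b\|_2=1$. The Taylor approximation $\sum_{l+j\le5}A^lEA^j\mathbf b/(l+j+1)!$ of $L_{\exp}(A,E)\mathbf b$ has error $O(t^6)$, and its usual evaluation takes ten products with $A$. Instead, set
$$\mathbf s_0=\mathbf b,\qquad\mathbf s_i=A\mathbf s_{i-1}+t^3\sum_{j<i}\gamma_{ij}E\mathbf s_j,\qquad i=1,\dots,9,$$
where $\gamma_{ij}=1/(10-i+j)!$ for $i-j\ge4$,
$$\gamma_{10}=-\tfrac1{21600},\quad\gamma_{20}=\tfrac1{1440},\quad\gamma_{30}=-\tfrac1{360},\quad\gamma_{21}=\tfrac1{21600},\quad\gamma_{31}=-\tfrac1{4320},$$
and all other $\gamma_{ij}$ vanish. Then $t^{-3}\mathbf s_9=L_{\exp}(A,E)\mathbf b+O(t^6)$, with nine products. Indeed, the terms linear in $E$ reproduce the Taylor approximation up to $O(t^6)$. The only other terms that could be larger are $t^3A^lEA^pEA^j\mathbf b$ with $l+p+j\le2$. They cancel because $\sum_{i\le5-q}\gamma_{ij}/(q+i+1)!=0$ for $q+j\le2$.

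### 1.1 Related work

Special methods exist for low-rank directions [8] and for gradients of quadratic forms [14]. They do not cover the vector $L_f(A,E)\mathbf b$ for general $E$. Saving products by admitting harmless terms of higher order is known from the evaluation of matrix polynomials by matrix-matrix products [12].

Lower bounds for matrix-vector algorithms go back to Nemirovski and Yudin [10]. Randomized algorithms for linear systems and $f(A)\mathbf b$ are treated in [3, 4, 6, 13]. Those bounds lose constant factors, whereas our question is about the constant. We use their technique of random rotations, in a form close to [13]. Our hard instance is a branching version of the classical chain instance, and shifts on words are a standard tool for noncommutative polynomials; cf. [11]. The Blaschke products in Lemma 3.5 come from $L^2$ rational approximation of Markov functions [2].

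## 2 Approximation of $L_f(A,E)\mathbf b$ by a single recurrence

### 2.1 Preliminaries

The Faber polynomials of the second kind are defined by
$$\frac{c}{z(\zeta(z)-x)}=\sum_{j\ge0}G_j(x)z^j.$$
They are scaled monomials for a disc centered at $0$, and Chebyshev polynomials of the second kind for an interval. Comparing coefficients shows that the recurrence
$$\mathbf s_0=\mathbf u_0,\qquad\mathbf s_i=\mathbf u_i+\frac1c\Big(A\mathbf s_{i-1}-\sum_{r=0}^{i-1}c_r\mathbf s_{i-1-r}\Big)\tag{1}$$
produces $\mathbf s_i=\sum_{j\le i}G_{i-j}(A)\mathbf u_j$. With $\varphi=\zeta^{-1}$ and a contour around $\Omega$, put
$$a_p=\frac1{2\pi\mathrm i\,c^2}\oint f(x)\varphi(x)^{p+2}\,dx.\tag{2}$$
These numbers decay at least geometrically, and they are real for the functions considered here.

**Lemma 2.1.** *If $W(A)\subset\Omega$, then $\|G_j(A)\|_2\le e(j+1)^2$ and*
$$L_f(A,E)=\sum_{l,j\ge0}a_{l+j}\,G_l(A)\,E\,G_j(A).\tag{3}$$

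*Proof.* For $x\in\Omega$, the function $c/(\zeta(z)-x)=z+\cdots$ is univalent in $\mathbb D$. By the growth theorem its modulus is at most $|z|/(1-|z|)^2$. Since $\|(\zeta-A)^{-1}\|_2\le1/\operatorname{dist}(\zeta,\Omega)$, we get $\|\sum_jG_j(A)z^j\|_2\le(1-|z|)^{-2}$. Cauchy's estimate on $|z|=j/(j+1)$ gives the first claim. For the second, expand both resolvents in $L_f(A,E)=\frac1{2\pi\mathrm i}\oint f(x)(x-A)^{-1}E(x-A)^{-1}dx$. ∎

Two runs of (1) apply the part $l+j\le m/2$ of (3) to $\mathbf b$ with at most $m$ products. For $f(x)=1/x$ we have $a_p=-\rho^{p+2}/c^2$, and hence $\mathcal E_m(1/x)\lesssim\rho^{m/2}$.

Now let $f(x)=x^\alpha$ with $0<|\alpha|<1$, or let $f=\log$ and set $\alpha=0$. Collapse the contour in (2) onto $(-\infty,0]$ and substitute $x=\zeta(\lambda)$. After multiplying $f$ by a nonzero constant, which we do from now on, we obtain
$$a_p=\int_0^\rho\lambda^p\,d\mu(\lambda),\qquad d\mu=w\,d\lambda,\qquad w(\lambda)=\lambda^{-\alpha}(\rho-\lambda)^\alpha w_0(\lambda).\tag{4}$$
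Here $w_0(z)=\big({-z\zeta(z)}/(\rho-z)\big)^\alpha z^2\zeta'(z)$ is analytic and zero-free in $\mathbb D$, and positive on $(-1,1)$. In particular,
$$\mu(I)\ge|I|^C/C\quad\text{for every interval }I\subset[0,\rho].\tag{5}$$

**Lemma 2.2.** *If a positive measure $\mu$ satisfies (5), then every real polynomial $g$ of degree at most $D$, $D\ge1$, satisfies*
$$\|g\|_{C^1[0,\rho]}\le CD^C\Big(\int\lambda g^2\,d\mu\Big)^{1/2}.$$

*Proof.* Let $K=\max_{[0,\rho]}|g|$. Markov's inequality gives $|g'|\le2D^2K/\rho$. Thus $|g|\ge K/2$ on a subinterval of length $\rho/(4D^2)$. Integrate over its right half. ∎

### 2.2 Feedback algorithm: Basic version

Let $m=3k$. Coefficient matrices are indexed by $0,\dots,m$, and $Z$ is the down shift, $Ze_i=e_{i+1}$, $Ze_m=0$.

> **Algorithm 1 (Faber recurrence with feedback).**
> *Data:* $A,E,\mathbf b$, a strictly lower triangular matrix $\Gamma$, and scalars $\theta,\varepsilon>0$.
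> 1. Set $\mathbf s_0=\mathbf b$.
> 2. For $i=1,\dots,m$, set $\mathbf u_i=\theta\sum_{j<i}\Gamma_{ij}E\mathbf s_j$ and compute $\mathbf s_i$ by (1).
> 3. Return $\mathbf y=(\varepsilon/\theta)\,\mathbf s_m$.

The algorithm takes $m$ products with $A$, and one product with $E$ for each nonzero column of $\Gamma$. Sorting the terms by the number $\nu$ of factors $E$ gives the finite sum
$$\mathbf y=\varepsilon\sum_{\nu\ge0}\theta^{\nu-1}\sum_{q_0,\dots,q_\nu=0}^m\big(e_m^TZ^{q_0}\Gamma Z^{q_1}\cdots\Gamma Z^{q_\nu}e_0\big)\,G_{q_0}(A)EG_{q_1}(A)\cdots EG_{q_\nu}(A)\mathbf b.\tag{6}$$

Let $\hat a_p=a_p$ for $p<2k$ and $\hat a_p=0$ otherwise. Define
$$T=\sum_{p=0}^{2k-1}a_pZ^{m-p},\qquad\text{so that}\qquad T^2=\sum_{p=0}^md_pZ^{m-p},\quad d_p=\sum_{u+v=m+p}\hat a_u\hat a_v.$$
Then $T_{m-l,j}=\hat a_{l+j}$, the rows $i\le k$ of $T$ vanish, and $d_p=0$ for $p\ge k-1$.

For $\Gamma=T/\varepsilon$, the term $\nu=1$ of (6) is the part $l+j<2k$ of (3). The term $\nu=0$ carries the small factor $\varepsilon$, so nothing has to be subtracted. The obstacle is the term $\nu=2$. In the setting of (4) we want $\varepsilon=\rho^{2k}$, and the coefficients $d_p/\varepsilon$ of this term are then of order $\rho^k$.

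### 2.3 Feedback algorithm: Cancelling the higher-order terms

A correction of $\Gamma$ of moderate size changes the linear term only by about $\varepsilon$, but it can cancel the quadratic term. If it is confined to the first $k$ columns, it also controls all higher terms.

**Lemma 2.3.** *Let $X$ be strictly lower triangular with zero columns $j\ge k$, and set*
$$\Gamma=T/\varepsilon-X,\qquad Y=T\Gamma/\varepsilon,\qquad\xi=\max\{1,\|X\|_2,\|Y\|_2^{1/2}\}.$$
*Let $\beta=e(m+1)^3$ and $\theta=1/(2\beta\xi)$. Then Algorithm 1 takes at most $2k$ products with $E$, and for all admissible data*
$$\|\mathbf y-L_f(A,E)\mathbf b\|_2\le5\beta^2\xi\varepsilon+e^2\sum_{p\ge2k}(p+1)^5|a_p|.$$

*Proof.* The columns $j\ge2k$ of $\Gamma$ vanish, which gives the count. The columns $j\ge k$ of $X$ and of $Y=T^2/\varepsilon^2-TX/\varepsilon$ vanish, so $XZ^qT=YZ^qT=0$ for all $q\ge0$. Since $T$ commutes with $Z$,
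$$\Gamma Z^q\Gamma=Z^qY+XZ^qX,$$
and each further factor $Z^{q'}\Gamma$ on the right can be replaced by $-Z^{q'}X$. A product with $\nu\ge2$ factors $\Gamma$ therefore has norm at most $2\xi^\nu$.

By Lemma 2.1, $\sum_{q\le m}\|G_q(A)\|_2\le\beta$. Hence the terms $\nu\ge2$ of (6) contribute at most
$$\varepsilon\sum_{\nu\ge2}2\theta^{\nu-1}\xi^\nu\beta^{\nu+1}=2\beta^2\xi\varepsilon.$$
The term $\nu=0$ is at most $\varepsilon\beta/\theta=2\beta^2\xi\varepsilon$. The term $\nu=1$ differs from the part $l+j<2k$ of (3) by at most $\beta^2\xi\varepsilon$. Lemma 2.1 bounds the rest of (3). ∎

It remains to find $X$ with $\xi\lesssim1$. The columns $j<k$ can be treated separately, since the definition of $Y$ reads
$$\varepsilon^2Y_{m-l,j}+\varepsilon\sum_{i=j+1}^m\hat a_{l+i}X_{ij}=d_{l+j},\qquad l=0,\dots,m.\tag{7}$$
These small systems do not involve $A$, $E$ or $\mathbf b$.

### 2.4 Convergence analysis

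**Theorem 2.4.** *Suppose that $a_p=\int\lambda^pd\mu$ for a finite positive measure on $[0,\rho]$ satisfying (5), as is the case for $\log x$ and for $x^\alpha$ with $0<|\alpha|<1$. Let $\varepsilon=\rho^{2k}$, and take the columns $j<k$ of $X,Y$ from the minimum norm solutions of (7). With the parameters of Lemma 2.3, Algorithm 1 has error $\lesssim\rho^{2m/3}$ for all admissible data.*

*Proof.* Fix $j<k$. The minimum norm solution of a system $\mathcal M\mathbf x=\mathbf d$ of full row rank has norm $\sup\{\mathbf g^T\mathbf d:\|\mathcal M^T\mathbf g\|_2\le1\}$. It therefore suffices to prove $|\sum_lg_ld_{l+j}|\lesssim\varepsilon^2$ whenever
$$\sum_{l=0}^mg_l^2\le1,\qquad\Big|\sum_l\hat a_{l+i}g_l\Big|\le\varepsilon\quad(j<i\le m).$$

Let $g(\lambda)=\sum_lg_l\lambda^{l+j}$, which has degree at most $4k$. The second condition holds trivially for $i>m$, and $\sum_{p\ge2k}a_p\le C\varepsilon$. Hence $|\int\lambda^qg\,d\mu|\le C\varepsilon$ for all $q\ge1$. Summing against the coefficients of $\lambda g$ gives $\int\lambda g^2d\mu\lesssim\varepsilon$, and Lemma 2.2 yields
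$$\|g\|_{C^1[0,\rho]}\lesssim\varepsilon^{1/2}=\rho^k.$$

Consider the linear functional
$$\Psi(g)=\iint(\lambda\lambda')^{k+1}\,\frac{\lambda^{k-1}g(\lambda')-\lambda'^{\,k-1}g(\lambda)}{\lambda-\lambda'}\,d\mu(\lambda)\,d\mu(\lambda').$$
For $p<k$, the geometric sum formula gives $\Psi(\lambda^p)=\sum_{u=k+p+1}^{2k-1}a_ua_{3k+p-u}=d_p$. For $k\le p\le4k$ we have $d_p=0$ and $|\Psi(\lambda^p)|\lesssim\rho^{3k+p}\le\varepsilon^2$. Consequently,
$$\Big|\sum_lg_ld_{l+j}\Big|\lesssim|\Psi(g)|+\varepsilon^2\lesssim\rho^{3k}\|g\|_{C^1[0,\rho]}+\varepsilon^2\lesssim\varepsilon^2.$$
Thus $\xi\lesssim1$, and Lemma 2.3 completes the proof. ∎

For the inverse, $\mu$ is a point mass and controls $g(\rho)$ but not $g'(\rho)$. This is where a pole differs from a branch cut.

**Theorem 2.5.** *Let $f=\exp$, and replace $\Omega$ by a disc centered at $0$ that contains it. There are parameters for which Algorithm 1 takes at most $2k$ products with $E$ and has error $\lesssim m^{-2m/3}$ for all admissible data.*

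*Proof.* Now $\zeta(z)=c/z$ and $a_p=c^p/(p+1)!$. For $p\le4k+2$ we have $p!\asymp k^p$. Hence $|\hat a_p|\lesssim k^{-p}$ and $|d_p|\lesssim k^{-3k-p}$.

Set $\varepsilon=k^{-2k}$ and fix $j<k$. We use only the entries $X_{ij}$ with $j<i\le k$, and require $Y_{m-l,j}=0$ for $0\le l<k-j$. In these equations $l+i<2k$. After multiplication of (7) by $\varepsilon^{-1}c^{-l}(l+k+1)!$, they prescribe the values of
$$P(l)=\sum_{i=j+1}^kc^iX_{ij}\,(k-i)!\binom{l+k+1}{k-i}$$
at $l=0,\dots,k-j-1$. The prescribed values are $\lesssim k^{-j}$ in modulus. As $P$ ranges over all polynomials of degree less than $k-j$, there is a unique solution.

The Lagrange polynomials for these nodes are bounded on $[-k-1,0]$ by $(4k+2)^{k-j-1}/(k-j-1)!\le e^{4k+2}$. So $|P|\lesssim k^{-j}$ on this interval. The forward difference of $P$ of order $k-i$ at $-k-1$ equals $c^iX_{ij}(k-i)!$, which gives
$$|X_{ij}|\lesssim k^{i-j-k}\le1.$$
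For $l\ge k-j$ we have $d_{l+j}=0$, and (7) gives $|Y_{m-l,j}|\lesssim k^{k-l-j}\le1$. Hence $\xi\lesssim1$, and Lemma 2.3 gives an error $\lesssim k^{-2k}\asymp m^{-2m/3}$. ∎

Rounding $m$ down to a multiple of 3 gives the upper bounds in the table for all $m$.

## 3 Lower bounds

### 3.1 Reduction to a scalar inequality

**Lemma 3.1.** *Let $\varepsilon>\mathcal E_m(f)$. There are a nilpotent matrix $N$ of rank at most $m$ and matrices $P_1,P_2$ with two columns such that $M_p=P_1^TN^pP_2$ satisfies*
$$\sum_{p\ge0}\|M_p-a_pI_2\|_F^2\le(5\varepsilon)^2.$$

*Proof.* *The instance.* Let $D>m$. Let $\mathcal H$ be the Euclidean space with an orthonormal basis consisting of the words in the letters $\mathtt a,\mathtt e$ that have at most $D$ letters $\mathtt a$ and no two adjacent letters $\mathtt e$. Let $S$ and $R$ prepend $\mathtt a$ and $\mathtt e$, respectively, with value zero if the resulting word is not allowed. Put
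$$A_0=cS+\sum_{r\ge0}c_r(S^T)^r,\qquad E_0=R+R^T,\qquad\mathbf b_0=\varnothing\ \text{(the empty word)}.$$
Then $E_0^2=I$, and both eigenspaces of $E_0$ have the same dimension $n_0$. The matrix $A_0$ is a direct sum of Toeplitz matrices whose symbol takes values in $\partial\Omega$, so $W(A_0)\subset\Omega$.

By (1), $G_j(A_0)\mathtt w=\mathtt a^j\mathtt w$ whenever $\mathtt w$ does not begin with $\mathtt a$ and $\mathtt a^j\mathtt w$ is allowed. Thus $G_l(A_0)E_0G_j(A_0)\mathbf b_0=\mathtt a^l\mathtt e\mathtt a^j$ for $l+j\le D$. By Lemma 2.1 we can fix $D$ so large that, in the space $\ell^2$ over all words,
$$\Big\|L_f(A_0,E_0)\mathbf b_0-\sum_{l,j\ge0}a_{l+j}\,\mathtt a^l\mathtt e\mathtt a^j\Big\|_2\le\varepsilon.\tag{8}$$

*Hiding the instance.* On $\mathcal H\otimes\mathbb R^J$ let $E=E_0\otimes I$ and $\mathbf b=\mathbf b_0\otimes e_1$. Let $U$ be Haar distributed on the group of orthogonal maps that commute with $E$ and fix $\mathbf b$, and put $A=U^T(A_0\otimes I)U$. Run an algorithm with error $\varepsilon$ on these data and condition on its random seed. Denote its queries by $\mathbf v_1,\dots,\mathbf v_m$ and its output by $\mathbf v_{m+1}$.

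Set $K_1=\operatorname{span}\{\mathbf b,E\mathbf b\}$. Given the $E$-invariant space $K_i$, choose unit vectors $\mathbf w_i^\pm\perp K_i$, determined by the first $i-1$ responses, such that
$$E\mathbf w_i^\pm=\pm\mathbf w_i^\pm,\qquad\mathbf v_i\in K_i+\operatorname{span}\{\mathbf w_i^+,\mathbf w_i^-\}.$$
For $i\le m$ put $K_{i+1}=K_i+\operatorname{span}\{\mathbf w_i^+,\mathbf w_i^-,A\mathbf v_i,EA\mathbf v_i\}$.

If a group element $U'$ fixes $K_i$ pointwise, then replacing $U$ by $UU'$ changes neither the first $i-1$ responses nor $U|_{K_i}$. Conditionally on these, $U\mathbf w_i^+$ and $U\mathbf w_i^-$ are therefore independent. Each is uniform on the unit sphere of a subspace of codimension at most $4m+2$ in an eigenspace of $E$.

View these vectors as $n_0\times J$ matrices. As $J\to\infty$, each is within $o(1)$, in probability, of a fresh Gaussian matrix with independent entries of variance $1/(n_0J)$. The Gram matrix formed by $e_1$ and all their rows, the latter scaled by $\sqrt{n_0}$, thus tends to the identity in probability, at a rate independent of the algorithm. For large $J$ there is therefore an outcome in which the algorithm succeeds and some $\mathbf q\in\mathbb R^J$ with $q_1=1$ and $\|\mathbf q\|_2\le2$ is orthogonal to all these rows. The map $\Pi=(I\otimes\mathbf q^T)U$ then satisfies
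$$\Pi A=A_0\Pi,\quad\Pi E=E_0\Pi,\quad\Pi\mathbf b=\mathbf b_0,\quad\Pi\mathbf w_i^\pm=0,\quad\|\Pi\|_2\le2.$$
Put $\mathbf x_i=\Pi\mathbf v_i$ and $\mathbf x=\mathbf x_{m+1}$. By (8),
$$\Big\|\mathbf x-\sum_{l,j\ge0}a_{l+j}\,\mathtt a^l\mathtt e\mathtt a^j\Big\|_2\le3\varepsilon.\tag{9}$$

*Counting.* Let $V_1=\operatorname{span}\{\varnothing,\mathtt e\}$ and $V_{i+1}=V_i+\operatorname{span}\{S\mathbf x_i,RS\mathbf x_i\}$. We claim that $V_i$ involves only words with fewer than $i$ letters $\mathtt a$, is invariant under $S^T,R,R^T$, and contains $\Pi K_i$ and hence $\mathbf x_i$. This follows by induction from $A_0\mathbf x_i\in cS\mathbf x_i+V_i$ and
$$S^TS\mathbf x_i=\mathbf x_i,\qquad R^TRS=S,\qquad R^TS=S^TR=R^2=0.$$
The restriction $N$ of $S^T$ to $V_{m+1}$ is nilpotent, and its range is spanned by $\mathbf x_1,\dots,\mathbf x_m$. In an orthonormal basis of $V_{m+1}$, take $P_1=[\mathtt e,\varnothing]$ and $P_2=[\mathbf x,R^T\mathbf x]$. Writing $\mathbf x(\mathtt w)$ for the coefficient of a word $\mathtt w$, we have
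$$M_p=\begin{bmatrix}\mathbf x(\mathtt a^p\mathtt e)&\mathbf x(\mathtt e\mathtt a^p\mathtt e)\\\mathbf x(\mathtt a^p)&\mathbf x(\mathtt e\mathtt a^p)\end{bmatrix}.$$
No word occurs more than twice among these entries, so (9) gives the claim. ∎

The same instance explains the rate of the methods in Section 1. A linear combination of products with at most $d$ factors $A_0$, applied to $\mathbf b_0$, has no component along $\mathtt a^{d+1}\mathtt e$. Its worst-case error is thus at least $|a_{d+1}|$, and those methods have $d=m/2+O(1)$.

From now on, $\ell=m+2$ and $F(z)=\sum_{p\ge0}a_pz^{-p-1}$. We write $[\,\cdot\,]_-$ for the part of a Laurent series with negative powers. Norms of functions refer to normalized arc length on the unit circle.

**Lemma 3.2.** *Let $(a_p)$ be any geometrically decaying sequence. Let $M_p=P_1^TN^pP_2\in\mathbb R^{2\times2}$ with $N$ nilpotent of rank at most $m$, and suppose that $\sum_p\|M_p-a_pI_2\|_F^2\le\eta^2$. For $g,\omega$ analytic near $\overline{\mathbb D}$, set*
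$$Q=[gF]_-,\qquad\Phi=\frac1{2\pi\mathrm i}\oint_{|z|=1}\omega\,z^\ell F\,(gF-2Q)\,dz.$$
*Then $|\Phi|\le\|\omega\|_\infty\big(\eta^2\|g\|_\infty+2\eta\|Q\|_2\big)$.*

*Proof.* Let $M(z)=\sum_pM_pz^{-p-1}=P_1^T(z-N)^{-1}P_2$. Since $N$ is nilpotent,
$$\det(I_2+sM(z))=\det\big(I-z^{-1}(N-sP_2P_1^T)\big).$$
The matrix $N-sP_2P_1^T$ has rank at most $\ell$. Comparing powers of $s$ shows that $z^\ell\operatorname{tr}M$ and $z^\ell\det M$ are polynomials in $z$. With $\Delta=FI_2-M$ we have
$$g\det\Delta-Q\operatorname{tr}\Delta=F(gF-2Q)-(gF-Q)\operatorname{tr}M+g\det M.$$
After multiplication by $\omega z^\ell$, the last two terms are analytic in $\mathbb D$ and integrate to zero. Finally, Parseval's identity gives $\|\det\Delta\|_1\le\eta^2$ and $\|\operatorname{tr}\Delta\|_2\le2\eta$. ∎

### 3.2 The inverse and the exponential

**Theorem 3.3.** *$\mathcal E_m(1/x)\ge\rho^{m/2}/C$.*

*Proof.* Here $F=a_0/(z-\rho)$. The choice $\omega=1$, $g=z-\rho$ gives $Q=0$ and $\Phi=a_0^2\rho^\ell$. Apply Lemmas 3.1 and 3.2. ∎

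**Theorem 3.4.** *$\mathcal E_m(\exp)\gtrsim m^{-2m/3}$.*

*Proof.* We first change variables to make the coefficients explicit. Let $\varepsilon>\mathcal E_m(\exp)$ and take $M_p$ from Lemma 3.1. We have $M_p=0$ for $p>m$, and (2) on a circle of radius $p+C$ gives $|a_p|\le C^{p+1}/p!$. Hence $\|M(z)-F(z)I_2\|_F\lesssim\varepsilon+m^{-m}$ on $|z|=1/2$.

Fix a real $x_0\in\Omega$. The functions
$$\psi(z)=\frac r{\zeta(z)-x_0},\qquad\chi(z)=\frac{c^2e^{-x_0}}{z^2(\zeta(z)-x_0)^2}$$
are analytic in $\mathbb D$. Choose $r\in(0,1]$ so that $|\psi|\le1/2$ on $|z|=1/2$. Integrating over this circle and using (2), we get
$$\frac1{2\pi\mathrm i}\oint\chi\psi^pF\,dz=\frac{r^p}{(p+1)!},\qquad\frac1{2\pi\mathrm i}\oint\chi\psi^pM\,dz=P_1^T\psi(N)^p\chi(N)P_2.$$
As $\psi(0)=0$, the matrix $\psi(N)$ is nilpotent of rank at most $m$. So Lemma 3.2 applies to the sequence $r^p/(p+1)!$, which we now call $a_p$, with $\eta\lesssim\varepsilon+m^{-m}$.

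Take $\omega=1$. For $g=z^p$ with $p\le\ell$, comparing coefficients gives
$$-\Phi=\sum_{v=p}^{\ell-1}a_va_{\ell+p-1-v}=\frac{r^{\ell+p-1}}{\ell!\,p!}\Big(\int_0^1-\int_1^2\Big)(2-t)^\ell t^p\,dt.$$
The second equality follows from the identity
$$\frac1{\ell!\,p!}\int_0^1(1-y)^\ell(1+y)^p\,dy=\sum_{i=0}^p\frac1{i!\,(\ell+p+1-i)!}$$
and the same identity with $\ell$ and $p$ exchanged.

Let $j=m/3+O(1)$ be odd. Consider the shifted Legendre polynomial $P(t)=\frac1{j!}\frac{d^j}{dt^j}[t^j(1-t)^j]=\sum_p\pi_pt^p$, for which $|\pi_p|\le8^j$. Choose $g(z)=\sum_pp!\,\pi_p(z/r)^p$. Then $\|g\|_\infty\lesssim m^{m/3}$. The coefficient of $z^{-i-1}$ in $Q$ is $\frac{r^i}{i!}\int_0^1(1-t)^iP(t)\,dt$. It vanishes for $i<j$, so $\|Q\|_2\lesssim m^{-m/3}$.

Integration by parts shows that $\int_0^1(2-t)^\ell P\,dt\ge0$, and $P\le-1$ on $[1,2]$ because $j$ is odd. Therefore $|\Phi|\ge r^{\ell-1}/(\ell+1)!$. Lemma 3.2 now gives
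$$m^{-m}\lesssim\eta^2m^{m/3}+\eta\,m^{-m/3}.$$
Thus $\eta\gtrsim m^{-2m/3}$, and the same follows for $\varepsilon$. ∎

### 3.3 The logarithm and fractional powers

Let $\mu$ be as in (4), so that $F(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$. The function $z(z-\rho)F(z)$ is bounded in $\mathbb D\setminus[0,\rho]$, because $\lambda(\lambda-\rho)w(\lambda)$ is Hölder continuous and vanishes at both endpoints.

Let $h$ be continuous on $\overline{\mathbb D}$ and harmonic in $\mathbb D\setminus[0,\rho]$, with $h=0$ on $[0,\rho]$ and $h=1$ on the unit circle. Reflection and Hopf's lemma in the variable $\sqrt{z-\rho}$ show that, near $\rho$,
$$C^{-1}\operatorname{Re}\sqrt{z-\rho}\le h(z)\le C\operatorname{Re}\sqrt{z-\rho}.\tag{10}$$

**Lemma 3.5.** *Fix $\gamma>0$. For every large $m$ there is a finite Blaschke product $B$ such that $\delta=\int B^2d\mu\asymp\rho^{\gamma m}$ and $Q=[BF]_-$ satisfy the following.*

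*(a) $|B|\lesssim\delta^{(1-h)/2}$ and $|z(z-\rho)Q|\lesssim\delta^{(1+h)/2}$ on $\overline{\mathbb D}\setminus[0,\rho]$.*

*(b) $|BQ|\ge\delta/2$ for $\rho<|z|\le1$, and $B,Q>0$ on $(\rho,1]$.*

*Proof.* For $0\le x_1\le\dots\le x_j\le\rho$, take the ordered zeros of the $j$th orthogonal polynomial for $d\mu/\prod_i(1-x_i\lambda)^2$. This defines a continuous self-map of a simplex, which has a fixed point by Brouwer's theorem. For this fixed point let $B(z)=\prod_i(z-x_i)/(1-x_iz)$.

As a function of $\lambda$, the quotient $(B(z)-B(\lambda))/(z-\lambda)$ is a polynomial of degree less than $j$ divided by $\prod_i(1-x_i\lambda)$. It is therefore orthogonal to $B$ in $L^2(\mu)$. Since $Q(z)=\int B(\lambda)(z-\lambda)^{-1}d\mu$, this means
$$B(z)Q(z)=\int\frac{B(\lambda)^2}{z-\lambda}\,d\mu(\lambda).$$
As $\operatorname{Re}\frac z{z-\lambda}\ge\frac12$ for $|z|>\rho$, we obtain (b). We also obtain $|Q|\le C\delta$ on the unit circle.

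Put $L=\log(1/\delta)$. Since $|B|\le\rho^j$ on $[0,\rho]$, we have $L\to\infty$ as $j\to\infty$. A Taylor polynomial of degree $O(L)$ approximates $B$ in $C^1[0,\rho]$ to within $\delta^{1/2}$. Lemma 2.2 thus gives $\|B\|_{C^1[0,\rho]}\le CL^C\delta^{1/2}$. In the integral for $Q(z)$, subtract from $B$ its value at the point of $[0,\rho]$ nearest to $z$. This gives
$$|Q(z)|\le C\|B\|_{C^1[0,\rho]}(|F(z)|+1).$$
The two-constants theorem, applied to $B$ and to $z(z-\rho)Q$, now yields (a) with the prefactor $CL^C$.

On a fixed circle $|z|=r\in(\rho,1)$, these estimates and (b) imply $\log|B|=-\frac L2(1-h)+O(\log L)$. The mean of the left-hand side over the circle is $j\log r$. Hence $L=\varkappa j+O(\log L)$ with a constant $\varkappa>0$. Choose $j=\lceil\gamma m\log(1/\rho)/\varkappa\rceil$. ∎

For $\alpha=\pm1/2$ we use a second expression for $\Phi$. The function
$$\widetilde F(z)=-\frac{\pi}{\sin\pi\alpha}\,(1-\rho/z)^\alpha w_0(z)$$
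has the same jump across $(0,\rho)$ as $F$. Both grow at most like an inverse square root at the endpoints, so $V=\widetilde F-F$ is analytic in $\mathbb D$. Replacing $F$ by $\widetilde F$ changes $F(BF-2Q)$ by the analytic function $2V(BF-Q)+BV^2$. Thus, for $g=B$ and $\rho<r<1$,
$$\Phi=\frac1{2\pi\mathrm i}\oint_{|z|=r}\omega z^\ell B\widetilde F^2\,dz-\frac1{\pi\mathrm i}\oint_{|z|=r}\omega z^\ell\widetilde FQ\,dz.\tag{11}$$

**Theorem 3.6.** *For $f(x)=\log x$, and for $f(x)=x^\alpha$ with $0<|\alpha|<1$ and $\alpha\ne1/2$, we have $\mathcal E_m(f)\gtrsim\rho^{2m/3}$.*

*Proof.* Take $g=B$ from Lemma 3.5 with $\gamma=2/3$. Then $\|g\|_\infty=1$, $\|Q\|_2\lesssim\delta$ and $\rho^m\delta^{1/2}\asymp\delta^2$. We will show that $|\Phi|\gtrsim\rho^m\delta^{1/2}$ for a fixed polynomial $\omega$. For every $\varepsilon>\mathcal E_m(f)$, Lemmas 3.1 and 3.2 then give $\delta^2\lesssim\varepsilon^2+\varepsilon\delta$, and so $\varepsilon\gtrsim\delta$.

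Fix a small $r_0>0$. Let $\mathcal C_\pm$ run from $0$ to $\rho-r_0$ along the upper or lower side of the slit, and then along the upper or lower half of the circle $|z-\rho|=r_0$ to $\rho+r_0$. On this circle,
$$\log|z/\rho|+\tfrac13h(z)\log\rho<0.$$
Indeed, $|z|<\rho$ where $|\arg(z-\rho)|\ge2\pi/3$. Elsewhere the first term is $O(r_0)$, while $h\ge\sqrt{r_0}/C$ by (10). By Lemma 3.5(a) there is thus a constant $\sigma>0$ such that
$$|z^\ell Q(z)|\lesssim\rho^m\delta^{1/2}e^{-\sigma m}\qquad\text{on }\mathcal C_\pm.\tag{12}$$

*The case $\alpha\ne-1/2$.* Take $\omega=(z-\rho)^2$ and collapse the contour of $\Phi$ onto the slit, near which the integrand is bounded. The boundary values satisfy $F_--F_+=2\pi\mathrm iw$ and $Q_--Q_+=2\pi\mathrm iBw$, which gives
$$\Phi=-\int_0^\rho\omega\,\lambda^\ell(Q_++Q_-)\,w\,d\lambda.$$
Deform the integral containing $Q_\pm$ into $\mathcal C_\pm$, followed by the segment from $\rho+r_0$ back to $\rho$. On this segment $w$ continues to $e^{\mp\mathrm i\pi\alpha}|w|$. Up to a term $\lesssim\rho^m\delta^{1/2}e^{-\sigma m}$, it follows that $\Phi$ equals
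$$2\cos(\pi\alpha)\int_\rho^{\rho+r_0}(z-\rho)^2z^\ell Q(z)\,|w(z)|\,dz.$$
The integrand is positive. On $(\rho,\rho+m^{-2}]$, Lemma 3.5 and (10) give $Q\ge\delta/(2B)\gtrsim\delta^{1/2}$. Since $\cos\pi\alpha\ne0$, the claim follows.

*The case $\alpha=-1/2$.* Take $\omega=1$ in (11). The second integral can be moved to $\mathcal C_+\cup\mathcal C_-$ and is negligible by (12). Since $\widetilde F^2=\pi^2zw_0^2/(z-\rho)$, the first term equals $\pi^2w_0(\rho)^2\rho^{\ell+1}B(\rho)$.

For $0<t\le m^{-2}$ we have $Q(\rho+t)\le F(\rho+t)\max_{[0,\rho]}|B|\lesssim\delta^{1/2}t^{-1/2}$. By Lemma 3.5(b), $B(\rho+t)\gtrsim\delta^{1/2}t^{1/2}$. On the other hand, Lemma 3.5(a), (10) and Cauchy's estimate give $|B(\rho+t)-B(\rho)|\lesssim\delta^{1/2}t$. Taking for $t$ a sufficiently high power of $1/m$ yields $B(\rho)\gtrsim\delta^{1/2}$. ∎

### 3.4 The square root

For $\alpha=1/2$, the function $z^\ell\widetilde F^2$ is analytic in $\mathbb D$, and the contribution of the branch point disappears. The second integral in (11) gives a slightly weaker bound.

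**Theorem 3.7.** *$\mathcal E_m(\sqrt x)\ge\rho^{m/1.46}$ for all sufficiently large $m$.*

*Proof.* We need two properties of $h$.

First, $h(z)\ge h(|z|)$. To see this, let $*$ be the reflection in the line through $0$ that exchanges $z$ and $|z|$. The minimum principle gives $h(y^*)\ge h(y)$ for $y$ in the half-disc containing the slit.

Second, $1-h(\rho^s)\ge\frac2\pi\arcsin s$ for $0<s<1$. Indeed, $1-h(\rho^s)$ is superharmonic and nonnegative for $\operatorname{Re}s>0$ and equals $1$ on $[1,\infty)$. It therefore dominates the harmonic measure $\frac2\pi\operatorname{Re}\arcsin s$ of this ray.

Let $\gamma=1/1.46$, and suppose that $\mathcal E_m(\sqrt x)<\rho^{\gamma m}$ for infinitely many $m$. For these $m$ take $B,Q,\delta$ from Lemma 3.5, and put $H=z^\ell\widetilde FQ$. By Lemmas 3.1 and 3.2 and by (11) with $\omega=z^j$, $j\ge0$, all coefficients of $[H]_-$ are $\lesssim\delta^2$ in modulus. Hence
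$$|[H]_-|\lesssim\rho^{2\gamma m}\qquad\text{on }|z|=1+1/m.\tag{13}$$

For fixed $t\in(\log\rho,0)$, Lemma 3.5 and the first property give
$$\max_{|z|=e^t}|H|=e^{m\,u(t)+o(m)},\qquad u(t)=t+\tfrac\gamma2\big(1+h(e^t)\big)\log\rho.$$
With $t=s\log\rho$, the second property gives
$$u(t)-2\gamma\log\rho\ge\gamma\,|\log\rho|\,\Big(1+\frac{\arcsin s}\pi-1.46\,s\Big)\ge\sigma$$
for a constant $\sigma>0$. Here we used that the bracket is smallest at $\sqrt{1-s^2}=1/(1.46\pi)$, where it exceeds $0.005$.

Suppose that $u'(t)<0$. Choose $t<t_1<t_2<0$ such that $u$ decreases strictly on $[t,t_2]$. By Cauchy's estimate on $|z|=e^{t_2}$, the nonnegative powers in $H$ contribute at most $e^{m\,u(t_2)+o(m)}$ for $|z|\le e^{t_1}$. So $[H]_-$ has the same exponential size as $H$ at the radii $e^t$ and $e^{t_1}$. The three-circles theorem and (13) give
$$u(t_1)\le u(t)+\frac{t_1-t}{|t|}\big(2\gamma\log\rho-u(t)\big).$$
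Letting $t_1\to t$, we conclude that $u'(t)<0$ implies $u'(t)\le-\sigma/|t|$.

By (10), $u'$ is negative somewhere near $\log\rho$. By continuity it then satisfies $u'(t)\le-\sigma/|t|$ all the way to $t=0$. This contradicts the boundedness of $u$. ∎
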